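# A matrix-free modulus-based method for linear complementarity problems of H₊-matrices using polylogarithmically many products

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how many synchronous steps are needed for a linear complementarity problem whose $n\times n$ H₊-matrix $A$ can only be multiplied by vectors. We assume that products with $A$, with its comparison matrix $\langle A\rangle$ and with their transposes are provided, and that bounds $\|A\|_\infty\le1$ and $\|\langle A\rangle^{-1}\|_\infty\le\kappa$ are known. A randomized modulus-based method then reaches accuracy $\varepsilon$ with $\mathrm{polylog}(n\kappa/\varepsilon)$ products and $n\,\mathrm{polylog}(n\kappa/\varepsilon)$ further real arithmetic operations, in polylogarithmic parallel depth when a product counts as one step. The matrix may be dense and nonsymmetric. For an M-matrix, only products with $A$ and $A^T$ are needed. The same bounds hold for linear systems, so within these classes fast multiplication implies fast solution. The exponents of the logarithms are absolute but large.

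**Keywords**—linear complementarity problem; modulus-based method; H₊-matrix; matrix-free method; parallel complexity

## I. INTRODUCTION

Given $A\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(q,A)$ asks for $z\in R^n$ with

$$r=Az+q\ge0,\qquad z\ge0,\qquad z^Tr=0. \tag{1}$$

Obstacle problems and optimal stopping lead to (1) with an M-matrix or an H₊-matrix (see [1]). For nonlocal operators, $A$ is dense but can often be multiplied by a vector in nearly linear time.

Bai [2] introduced the modulus-based splitting iteration, and Bai and Zhang [3] gave its synchronous multi-splitting form. Li [4] allowed two diagonal parameter matrices. Xue and Wang [5] combined these ideas with parallel machines in mind. Each step of these methods multiplies by $A$, solves systems with the splitting matrices, and synchronizes. With cheap splittings, the number of steps can grow like a power of the condition number. For general positive definite linear systems, no deterministic method based on products avoids such growth [6].

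Much faster algorithms are known when the entries of $A$ can be read. Diagonally dominant and M-matrix systems can be solved in time nearly linear in the number of nonzero entries [7]–[10]. Chen, Peng and Wang [11] obtained such a bound for (1) with a graph Laplacian. Vladu [12] solved (1) for symmetric M-matrices with $\tilde O(n^{1/3})$ linear systems, and Liu, Sidford and Tu [13] reached polylogarithmic depth for a related scaling problem. For a dense matrix, all these bounds are at least $n^2$.

The closest result that uses only products is due to Jambulapati, Shiragur and Sidford [14]. They recover a spectral approximation of an undirected graph Laplacian from polylogarithmically many products, with $\tilde O(n^2)$ further operations.

In this paper, the further work needed to solve a system is reduced to $\tilde O(n)$, the symmetry assumption is removed, and the result is carried over to (1). Xue and Wang observe that a splitting matrix may have entries where $A$ has none. We take this freedom further: our splitting matrices ignore the pattern of $A$ and are learned from products. The two main steps are a nearly linear learning procedure for symmetric matrices (Theorem 3.5) and a symmetric preconditioner for nonsymmetric ones (Lemma 3.6).

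Section II fixes the notation and the model of computation. Section III gives the method and proves the bounds. Section IV concludes.

## II. PRELIMINARIES

We write $e=(1,\dots,1)^T$. The symbols $\le$ and $|\cdot|$ act entrywise, $\preceq$ is the order of symmetric matrices, and $\|x\|_S^2=x^TSx$.

**Definition 2.1** ([15]) A square matrix $A=(a_{ij})$ is

(1) a *Z-matrix* if its off-diagonal entries are nonpositive;

(2) an *M-matrix* if it is a nonsingular Z-matrix and $A^{-1}\ge0$;

(3) an *H₊-matrix* if its diagonal is positive and $\langle A\rangle$ is an M-matrix, where $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$;

(4) a *Laplacian* if it is a symmetric Z-matrix and $Ae=0$.

A symmetric $W\ge0$ with zero diagonal defines the Laplacian $L_W=\mathrm{diag}(We)-W$, and $x^TL_Wx=\sum_{i<j}w_{ij}(x_i-x_j)^2$.

For an H₊-matrix, (1) has a unique solution $z^*$ [1]. If $\Omega_1,\Omega_2$ are positive diagonal matrices, the substitution $z=\Omega_1(|x|+x)$, $r=\Omega_2(|x|-x)$ turns (1) into the general modulus equation [4], [5]

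$$(\Omega_2+A\Omega_1)x=(\Omega_2-A\Omega_1)|x|-q. \tag{2}$$

**Lemma 2.1** ([16]) If $\langle B\rangle e>0$, then $\|B^{-1}w\|_\infty\le\max_i|w_i|/(\langle B\rangle e)_i$.

**Lemma 2.2** (Lieb–Thirring, see [17]) If $Y,Z\succeq0$ and $p$ is a positive integer, then $\mathrm{tr}(YZ)^p\le\mathrm{tr}(Y^pZ^p)$.

**Lemma 2.3** ([8]) Let a symmetric positive definite Z-matrix with nonnegative row sums be given by its $m$ nonzero entries, and let its condition number be at most $\kappa'$. With probability at least $1/2$, a system with this matrix can be solved to relative accuracy $\zeta$ in $m\,\mathrm{polylog}(m\kappa'/\zeta)$ operations and $\mathrm{polylog}(m\kappa'/\zeta)$ parallel steps.

The failure probability can be reduced to $\zeta$ by repeating the solve and checking residuals.

**The model.** We use exact real arithmetic, including elementary functions, rounding to integers and random numbers. Throughout,

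$$n\ge2,\qquad\kappa\ge2,\qquad0<\varepsilon\le1/2,\qquad\Xi=n\kappa/\varepsilon.$$

The word "polylog" means $(\log\Xi)^{O(1)}$ with absolute constants. "With high probability" means with failure probability at most $\Xi^{-C}$, for any prescribed constant $C$. This notion is preserved under polylog many repetitions.

**Definition 2.2** A computation is *fast* if it uses polylog products with the given matrices, $n\cdot$polylog other operations, and polylog parallel steps. A product counts as one step. A matrix $B$ is *available* if a routine returns $Bx$ with error at most $\zeta\|x\|_2$ and failure probability at most $\zeta$, and this routine is fast when $\Xi$ is replaced by $\Xi/\zeta$.

A sequence of polylog vector additions and multiplications by available matrices of norm $\Xi^{O(1)}$ amplifies errors by at most $\exp(\text{polylog})$. The matrix that it applies is therefore available too. We nest this observation only to a bounded depth, so all exponents remain absolute.

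**Definition 2.3** A *star matrix* is a symmetric matrix $M$ given in the form

$$x^TMx=x^TM_0x+\sum_U\ \min_{c_U\in R}\ \sum_{i\in U}d_{i,U}(x_i-c_U)^2. \tag{3}$$

Here $M_0$ is diagonal, and $U$ runs through a list of index sets of total size $n\cdot$polylog. The weights $d_{i,U}$ and the diagonal entries of $M_0$ lie between $\Xi^{-O(1)}$ and $\Xi^{O(1)}$.

Preconditioners with such auxiliary vertices go back to Gremban [18]. Each term of the sum in (3) is a Laplacian form, because

$$\min_c\sum_{i\in U}d_i(x_i-c)^2=\frac{\sum_{i<j,\ i,j\in U}d_id_j(x_i-x_j)^2}{\sum_{i\in U}d_i}. \tag{4}$$

Treating the $c_U$ as extra unknowns gives a matrix $\hat M$ as in Lemma 2.3, with $n\cdot$polylog nonzero entries and condition number $\Xi^{O(1)}$. Its Schur complement is $M$, so $M^{-1}$ is available.

We can also sample from $N(0,M^{-1})$. Write $\hat M=C^TC$, with one row of $C$ for each square in (3). If $\xi$ is a standard Gaussian vector, the $x$-block of $\hat M^{-1}C^T\xi$ has this distribution.

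## III. THE MATRIX-FREE METHOD AND ITS CONVERGENCE

The outer iteration smooths the modulus in (2) with a variant of the Chen–Mangasarian function [19]. Put

$$\delta=\frac1{3\kappa},\qquad\theta=\frac\delta4,\qquad\Lambda=\ln\frac1\theta,\qquad g_\mu(t)=\mu\ln(\theta+e^{2t/\mu}),\qquad g_0(t)=|t|+t.$$

These functions act on vectors componentwise. We assume $q\ne0$, since otherwise $z^*=0$.

**Method 3.1. The Matrix-Free Modulus-Based Method for LCP$(q,A)$**

*Step 1.* Compute $d$ with $\frac12e\le\langle A\rangle d\le\frac32e$. Set $D=\mathrm{diag}(d)$, $\hat A=D^{-1}AD$, $x=0$ and $\mu=8\|q\|_\infty/\delta$.

*Step 2.* Set $\Omega_1=\mathrm{diag}(g_\mu'(x))$ and $\Omega_2=2I-\Omega_1$. Solve

$$(\Omega_2+\hat A\Omega_1)y=\Psi_\mu(x):=2x-(I-\hat A)g_\mu(x)+D^{-1}q$$

with error at most $\mu/50$ in the maximum norm.

*Step 3.* Set $x:=x-y$ and $\mu:=\mu\,(1-\frac1{4\Lambda+2})$.

*Step 4.* If $3\kappa\Lambda\mu\le\varepsilon\|q\|_\infty$, return $z=D(|x|+x)$. Otherwise go to Step 2.

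The systems in Steps 1 and 2 are solved by the algorithm of Theorem 3.2.

**Theorem 3.1** Let $A$ be an H₊-matrix with $\|A\|_\infty\le1$ and $\|\langle A\rangle^{-1}\|_\infty\le\kappa$, where $\kappa$ is known. Suppose that $A$ is accessible only through products with $A$, $A^T$, $\langle A\rangle$ and $\langle A\rangle^T$. With probability at least $1-\varepsilon$, Method 3.1 returns $z\ge0$ with

$$\|z-z^*\|_\infty\le\varepsilon\|q\|_\infty.$$

It uses $\mathrm{polylog}(n\kappa/\varepsilon)$ products, $n\,\mathrm{polylog}(n\kappa/\varepsilon)$ other operations and $\mathrm{polylog}(n\kappa/\varepsilon)$ parallel steps.

**Theorem 3.2** Under the same assumptions and within the same bounds, for any $b$ one can compute $y$ such that $\|y-A^{-1}b\|_\infty\le\varepsilon\|b\|_\infty$ with probability at least $1-\varepsilon$.

Most of the work lies in Theorem 3.2, which is proved in Parts A–C. Part D deduces Theorem 3.1. Below, $\eta=\Xi^{-C}\le1/10$ for a sufficiently large constant $C$, and

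$$m=\lceil4\ln(n^2/\eta)\rceil,\qquad T=\lceil(32m)^4\ln n\rceil.$$

### A. Finding clusters from products

We group together indices from which a short random walk has nearly the same distribution. The proof combines the entropy method for random walks [20] with hashing by Cauchy projections [21]. The groups play the role of the well-connected pieces in the sparsifiers used by Spielman and Teng [7].

**Lemma 3.3** Let $W\ge0$ be an available symmetric matrix with zero diagonal. Let $d\ge We$ be a given vector with entries between $\Xi^{-O(1)}$ and $\Xi^{O(1)}$. A fast computation finds a partition of $\{1,\dots,n\}$ into classes $U$ with the following properties.

(a) With probability at least $1-\eta$, the Laplacian $G$ defined by

$$x^TGx=\frac1{4T}\sum_U\min_c\sum_{i\in U}d_i(x_i-c)^2 \tag{5}$$

satisfies $G\preceq L_W$.

(b) With probability at least $1/2$, the pairs $i<j$ in different classes have total weight $\sum w_{ij}\le e^Td/8$.

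**Proof.** Let $D=\mathrm{diag}(d)$, $P=I-D^{-1}L_W$ and $K=\frac1T\sum_{t=0}^{T-1}P^t$. Both $P$ and $K$ are stochastic, and $DP$ and $DK$ are symmetric. Denote rows by subscripts, and put $\rho_{ij}=\|K_i-K_j\|_1$.

Draw vectors $\xi_1,\dots,\xi_m$ with independent standard Cauchy entries, and independent numbers $\tau_1,\dots,\tau_m$ uniform in $[0,1)$. Give the index $i$ the label

$$\big(\lfloor(K\xi_k)_i+\tau_k\rfloor\big)_{k=1}^m.$$

The classes are the sets of indices with equal labels, and they are found by sorting.

Except with probability $\eta/4$, all Cauchy entries are at most $4mn/\eta$ in modulus. It is then fast to compute the $K\xi_k$ with entrywise error $\eta/(4mn)$. Because of the shifts $\tau_k$, this error changes some label with probability at most $\eta/4$. We may therefore analyze the exact labels, at a cost of $\eta/2$ in probability.

The difference $(K\xi_k)_i-(K\xi_k)_j$ is distributed as $\rho_{ij}\xi$, with $\xi$ standard Cauchy. Hence each coordinate of the label separates $i$ from $j$ with probability $E\min(1,\rho_{ij}|\xi|)$.

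(a) If $\rho_{ij}>1/2$, a coordinate fails to separate $i$ from $j$ with probability at most $\Pr(|\xi|<2)<3/4$. So, except with probability $\eta/2$, every class has $\rho$-diameter at most $1/2$.

Fix $x$, a class $U$ and an index $i_0\in U$. Let $c$ be a median of $x$ under the distribution $K_{i_0}$. For each $i\in U$, the distribution $K_i$ gives mass at least $1/4$ to each of the sets $\{j:x_j\le c\}$ and $\{j:x_j\ge c\}$. Therefore

$$(x_i-c)^2\le4\sum_jK_{ij}(x_i-x_j)^2.$$

Multiply by $d_i$ and sum over all indices of all classes. Since $1-\lambda^t\le t(1-\lambda)$ on $[-1,1]$, we get

$$4T\,x^TGx\le8\,x^TD(I-K)x\le4T\,x^TD(I-P)x=4T\,x^TL_Wx.$$

(b) Let $\pi=d/e^Td$ and $h_t=\sum_i\pi_i\,\mathrm{Ent}((P^t)_i)$, where Ent is the Shannon entropy. Then $h_0=0$ and $h_T\le\ln n$. From $(P^{t+1})_i=\sum_jP_{ij}(P^t)_j$ and $\pi^TP=\pi^T$, the relative entropies satisfy

$$\sum_{i,j}\pi_iP_{ij}\,\mathrm{KL}\big((P^t)_j\,\|\,(P^{t+1})_i\big)=h_{t+1}-h_t.$$

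Average over $t<T$, and apply Pinsker's inequality $\|\cdot\|_1^2\le2\,\mathrm{KL}$ and Jensen's inequality. The average of the rows $(P^{t+1})_i$ is within $2/T$ of $K_i$ in the 1-norm. Thus

$$\sum_{i,j}\pi_iP_{ij}\rho_{ij}\le\sqrt{\frac{2\ln n}T}+\frac2T\le4\sqrt{\frac{\ln n}T}.$$

Since $E|\xi|^{1/2}=\sqrt2$, the labels of $i$ and $j$ differ with probability at most $m\sqrt{2\rho_{ij}}$. Also $w_{ij}=(e^Td)\pi_iP_{ij}$ for $i\ne j$. By Jensen's inequality again, the expected weight of the separated pairs is at most

$$\frac{e^Td}2\,m\sqrt8\,\Big(\frac{\ln n}T\Big)^{1/4}\le\frac{e^Td}{22}.$$

By Markov's inequality, (b) fails with probability at most $8/22+\eta/2<1/2$. ∎

**Lemma 3.4** Let $L\preceq I$ be an available Laplacian and let $f\in R^n$. A fast computation finds a Laplacian $G$ of the form (5) such that $G\preceq L$ with probability at least $1-\eta$, and

$$f^TGf\ge\alpha^{-1}\big(f^TLf-\eta\|f\|_\infty^2\big) \tag{6}$$

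with probability at least $1/2$. Here $\alpha=O(T\log(n/\eta))$ is an explicit number. These probabilities are conditional on the preliminary products meeting their error bounds, which they do with high probability.

**Proof.** We may assume $\|f\|_\infty=1$. Let $w_{ij}$ be the weights of $L$, and let $J=\lceil\log_4(4n/\eta)\rceil$. Consider the $21(J+1)$ triples $(t,a,b)$, where $t\in\{1,\frac12,\dots,2^{-J}\}$ and $a,b$ are residues modulo 7 with $b-a\in\{2,3,4\}$. Each triple defines

$$V_1=\{i:\lfloor f_i/t\rfloor\equiv a\},\qquad V_2=\{j:\lfloor f_j/t\rfloor\equiv b\}.$$

Then $|f_i-f_j|\ge t$ whenever $i\in V_1$ and $j\in V_2$.

Let $\Pi_1,\Pi_2$ be the coordinate projections onto these sets. The available matrix $W=-\Pi_1L\Pi_2-\Pi_2L\Pi_1$ keeps exactly the weights between $V_1$ and $V_2$, so $L_W\preceq L$. Let $w=e^TWe/2$ be its total weight.

Every pair with $2t\le f_j-f_i<4t$ is kept by some triple of scale $t$. The pairs covered by no scale contribute at most $\eta/2$ to $f^TLf$, because $\sum_{i<j}w_{ij}\le n/2$. With $c_0=336(J+1)$, some triple therefore satisfies

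$$t^2w\ge(f^TLf-\eta/2)/c_0.$$

Put $\beta=\eta/(10c_0n)$. For every triple, compute $d$ with $We+\beta e\le d\le We+2\beta e$; these are the preliminary products. Select the triple that maximizes $t^2e^Td$, and apply Lemma 3.3 to it. Part (a) gives $G\preceq L$.

In the event (b), the weight $w_{\rm in}$ inside the classes is at least $w-e^Td/8\ge\frac38e^Td-n\beta$. By the choice of the triple,

$$t^2w_{\rm in}\ge\frac3{4c_0}(f^TLf-\eta).$$

For a class $U$, let $s_1$ and $s_2$ be the sums of $d_i$ over $U\cap V_1$ and $U\cap V_2$. Each is at least the weight inside $U$. Apply (4) to $U\cap(V_1\cup V_2)$. If $s_1,s_2>0$, this gives

$$\min_c\sum_{i\in U}d_i(f_i-c)^2\ge\frac{t^2s_1s_2}{s_1+s_2}\ge\frac{t^2}2\min(s_1,s_2).$$

Hence $f^TGf\ge t^2w_{\rm in}/(8T)$, and (6) holds with $\alpha=11c_0T$. ∎

### B. Learning a symmetric splitting matrix

Let $S$ be an available symmetric Z-matrix with $S\preceq I$ and $Se\ge\gamma e$, where $\gamma\ge\Xi^{-O(1)}$ is known. Take $\eta\le\gamma/10^4$. Let $p$ be the least even integer with $p\ge\log_2n$, and put $\chi=2\ln(48n^2)$ and $N=\lceil10^4\alpha\chi p\rceil$.

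Accumulating one-sided approximations under the control of a matrix potential is an idea from [14], [22]. Lemma 3.4 replaces the optimization over all $n^2$ possible edges in [14].

**Method 3.2. Construction of a Splitting Matrix for $S$**

*Step 1.* Put $L=S-\mathrm{diag}(Se)$. Compute a diagonal $M$ with $\frac12\mathrm{diag}(Se)\le M\le\mathrm{diag}(Se)$. Let $\lambda$ be the least power of two with $\lambda\ge4/\gamma$.

*Step 2.* Draw $v\sim N(0,M^{-1})$. Compute $\tilde f$ within Euclidean distance $0.01/\sqrt\alpha$ of $f=(M^{-1}L)^{p/2}v$.

*Step 3.* Obtain $G$ by applying Lemma 3.4 to $L$ and $\tilde f$. Set $M:=M+G/(p\lambda)$.

*Step 4.* After every $N$ passes through Steps 2 and 3, halve $\lambda$. Stop if $\lambda=1$, and otherwise go to Step 2.

**Theorem 3.5** Method 3.2 is fast. With high probability, it returns a star matrix $M$ such that

$$\tfrac13S\preceq M\preceq NS.$$

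**Proof.** There are polylog passes, and each adds one partition to (3). So $M$ is always a star matrix and the method is fast. With high probability, all routines meet their error bounds and every $G$ satisfies $G\preceq L$.

Put

$$Z=M^{-1/2}LM^{-1/2},\qquad\Phi=\mathrm{tr}\,Z^p,\qquad X=M^{-1/2}Z^pM^{-1/2}.$$

Then $f\sim N(0,X)$. Since $M$ only increases, $\Phi$ never increases. Initially $\Phi\le n(2/\gamma)^p\le\lambda^p$. We show that the $N$ passes with a given $\lambda$ take $\Phi\le\lambda^p$ to $\Phi\le(\lambda/2)^p$.

Suppose that $\Phi\le\lambda^p$. Then $G\preceq L\preceq\lambda M$, so $Y=M^{-1/2}GM^{-1/2}/(p\lambda)$ satisfies $0\preceq Y\preceq I/p$. On $[0,1/p]$ we have $(1+y)^{-p}\le1-py/2$. By Lemma 2.2, the next value of the potential is

$$\Phi^+=\mathrm{tr}\big((I+Y)^{-1}Z\big)^p\le\mathrm{tr}\big((I+Y)^{-p}Z^p\big)\le\Phi-\frac{\mathrm{tr}(XG)}{2\lambda}. \tag{7}$$

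Call a pass *good* if (6) holds for $\tilde f$ and

(i) $f^TLf\ge\frac12\mathrm{tr}(XL)$;

(ii) $\|f\|_2^2\le48\,\mathrm{tr}X$;

(iii) $(f_i-f_j)^2\le\chi\,E(f_i-f_j)^2$ for all $i,j$.

The second moment of a positive semidefinite Gaussian quadratic form is at most three times its squared mean. So (i) has probability at least $1/12$, by the Paley–Zygmund inequality. Each of (ii) and (iii) fails with probability at most $1/48$. Given the past, a pass is therefore good with probability at least $1/48$.

Consider a good pass with $\Phi>(\lambda/2)^p\ge1$. The power mean inequality gives

$$\mathrm{tr}(XL)=\mathrm{tr}\,Z^{p+1}\ge\Phi\,(\Phi/n)^{1/p}\ge\lambda\Phi/4.$$

Also $\mathrm{tr}X\le2\Phi/\gamma$. From (i) and (ii),

$$\|\tilde f\|_L\ge0.34\sqrt{\lambda\Phi},\qquad\eta\|\tilde f\|_\infty^2\le\lambda\Phi/200.$$

Now (6) gives $\|\tilde f\|_G\ge0.33\sqrt{\lambda\Phi/\alpha}$. Since $G\preceq I$, it follows that $f^TGf\ge\lambda\Phi/(10\alpha)$.

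By (iii), the inequality $f^TGf\le\chi\,\mathrm{tr}(XG)$ holds for every Laplacian $G$, including one that was chosen after seeing $f$. This is why one test vector suffices. Inserting the bound into (7) yields

$$\Phi^+\le\Big(1-\frac1{20\alpha\chi}\Big)\Phi.$$

Thus $\lceil20\alpha\chi p\rceil$ good passes bring $\Phi$ down to $(\lambda/2)^p$. By the Chernoff bound, $N$ passes contain that many good ones except with probability $\eta$.

At the end $\Phi\le1$, so $L\preceq M$. Together with $\mathrm{diag}(Se)\preceq2M$, this gives $S\preceq3M$. Finally, $\sum1/\lambda\le1$ over the values of $\lambda$ used, so $M\preceq\mathrm{diag}(Se)+NL\preceq NS$. ∎

### C. Removing the symmetry assumption

The symmetric part of a nonsymmetric matrix may be a poor preconditioner. A sum of symmetric parts over all scales is a good one. The next lemma is in the spirit of Kato's comparison of the fractional powers of an accretive operator and its adjoint [23]. A related sum, formed from Schur complements, serves as a norm in [9].

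**Lemma 3.6** Let $\|B\|_2\le1$ and $B+B^T\succeq2\gamma I$, and let $l$ be a positive integer with $2^{1-l}\le\gamma$. Define

$$B_\omega=\omega B(B+\omega I)^{-1},\qquad U_\omega=\tfrac12(B_\omega+B_\omega^T),\qquad F(B)=\sum_{\omega\in\{1,1/2,\dots,2^{1-l}\}}U_\omega.$$

Then, with $F=F(B)$, all singular values of $F^{-1/2}BF^{-1/2}$ lie in $[1/(3l),\,5]$.

**Proof.** In this proof $\|\cdot\|$ is the Euclidean norm. Put $R_\omega=\omega(B+\omega I)^{-1}$. Then

$$\|R_\omega\|\le\frac\omega{\omega+\gamma},\qquad B_\omega=R_\omega B=\omega(I-R_\omega),\qquad B_\omega^{-1}=B^{-1}+\omega^{-1}I.$$

For $v=B_\omega x$ we have $x^TB_\omega x=v^TB^{-1}v+\|v\|^2/\omega\ge\|v\|^2/\omega$. The same argument applies to $B^T$. Hence

$$\|B_\omega x\|,\ \|B_\omega^Tx\|\le\sqrt\omega\,\|x\|_{U_\omega},\qquad\|B_\omega\|\le\omega. \tag{8}$$

In particular, $U_\omega$ is positive definite. We also have

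$$B_\omega-B_\nu=(\nu^{-1}-\omega^{-1})B_\nu B_\omega. \tag{9}$$

*Upper bound.* With $\omega_0=2^{1-l}$, write

$$B=B_{\omega_0}+\sum_{\omega<1}(B_{2\omega}-B_\omega)+B_1(I+B)B_1.$$

Since $\|R_{\omega_0}\|\le1/2$, we have $U_{\omega_0}\succeq\frac12\omega_0I$. By (8) and (9),

$$|y^TBx|\le2\|y\|_{U_{\omega_0}}\|x\|_{U_{\omega_0}}+\sum_{\omega<1}\|y\|_{U_\omega}\|x\|_{U_{2\omega}}+2\|y\|_{U_1}\|x\|_{U_1}\le5\|y\|_F\|x\|_F.$$

*Lower bound.* Let $\omega\ge\nu$, $\|\xi\|=1$, $b=U_\nu^{1/2}\xi$ and $x=B^{-1}b=B_\nu^{-1}b-b/\nu$. The matrix $U_\nu^{-1/2}B_\nu U_\nu^{-1/2}$ is the identity plus a skew-symmetric matrix, so its inverse has norm at most 1. Since $U_\nu\preceq\nu I$, it follows that $\|x\|_{U_\nu}\le2$. Moreover $\|B_\omega x\|=\|R_\omega b\|\le\sqrt\nu$. By (8) and (9),

$$\|x\|_{U_\omega}^2\le\|x\|_{U_\nu}^2+\nu^{-1}\|B_\nu^Tx\|\,\|B_\omega x\|\le6.$$

Thus $\|U_\omega^{1/2}B^{-1}U_\nu^{1/2}\|\le\sqrt6$ for $\omega\ge\nu$. Applying this to $B^T$ covers $\omega<\nu$.

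Let $C$ be the block row formed by the $l$ matrices $U_\omega^{1/2}$. Then $F=CC^T$, and

$$\|F^{1/2}B^{-1}F^{1/2}\|=\|C^TB^{-1}C\|\le\sqrt6\,l<3l.\qquad∎$$

**Proof of Theorem 3.2.** Say that $B$ is *prepared* once both $B^{-1}$ and $B^{-T}$ are available. We prepare three increasingly general classes of matrices. In each case the preparation is fast and succeeds with high probability.

*Case I. $B$ is a Z-matrix with $Be\ge\gamma e$, $B^Te\ge\gamma e$ and $\|B\|_2\le1/4$, where $\gamma\ge\Xi^{-O(1)}$.*

We prepare $B^{(k)}=B+2^{-k}I$ for $k=1,2,\dots$ in turn. Multiplying by $F=F(B^{(k)})$ requires solves with matrices $B+\sigma I$, where $\sigma>2^{-k}$, and with their transposes.

If $\sigma\ge1/2$, the Neumann series does this. Otherwise $2^{-j-1}<\sigma\le2^{-j}$ for some $1\le j<k$, and

$$(B+\sigma I)^{-1}=\sum_{t\ge0}(2^{-j}-\sigma)^t\,(B^{(j)})^{-t-1}. \tag{10}$$

This series has ratio at most $1/2$, and $B^{(j)}$ is already prepared. So $F$ is available.

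The matrices $R_\omega$ formed from $B^{(k)}$ are nonnegative, with row and column sums at most $\omega/(\omega+\gamma)$. Hence $S=F/2$ is a symmetric Z-matrix with $Se\ge\frac14\gamma e$. By (8), $S\preceq I$. Theorem 3.5 gives a star matrix $M_k$ with $F/6\preceq M_k\preceq NF/2$.

By Lemma 3.6, with $l=O(\log\Xi)$, the singular values of $M_k^{-1/2}B^{(k)}M_k^{-1/2}$ lie in $[2/(3lN),\,30]$. Therefore the iteration

$$y:=y+\tfrac1{900}\,M_k^{-1}(B^{(k)})^TM_k^{-1}\big(b-B^{(k)}y\big) \tag{11}$$

contracts the error in the $M_k$-norm by the factor $1-(45lN)^{-2}$. The same $M_k$ serves for the transpose, so $B^{(k)}$ is prepared.

The iteration (11) uses only the explicit matrix $M_k$ and products with $B$ and $B^T$. It does not call the earlier solvers. Hence neither cost nor error compounds as $k$ grows.

Once $2^{-k}\le\gamma$, the series (10) with $j=k$ and $\sigma=0$ has ratio at most $1/2$. This prepares $B$.

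*Case II. $B$ is an M-matrix with $\|B\|_\infty\le1$ and $\|B^{-1}\|_\infty\le\kappa$.*

We follow the scaling procedure of [10]. The vector $d=B^{-1}e$ satisfies $e\le d\le\kappa e$ and $\sigma(B+\sigma I)^{-1}d\le d$ for every $\sigma>0$. It is used only in the analysis.

The matrix $B+2I$ is prepared by the Neumann series. Suppose that $\sigma\le1$ and that $B+2\sigma I$ is prepared. The series

$$(B+\sigma I)^{-1}=\sum_{t\ge0}\sigma^t(B+2\sigma I)^{-t-1}$$

has ratio at most $1/2$ in the maximum norm weighted by $d$. Use this series and its transpose only to compute $u,v$ with

$$\tfrac12e\le(B+\sigma I)v\le\tfrac32e,\qquad\tfrac12e\le(B+\sigma I)^Tu\le\tfrac32e.$$

All entries of $u$ and $v$ lie in $[\frac14,\frac32n\kappa]$. The Z-matrix $\mathrm{diag}(u)(B+\sigma I)\mathrm{diag}(v)$ has row and column sums at least $1/8$, and its norm is at most $5n^3\kappa^2$. After division by $20n^3\kappa^2$, it falls under Case I. This prepares $B+\sigma I$ with a solver that does not call the earlier ones.

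After $O(\log\kappa)$ halvings we have $\sigma\le1/(2\kappa)$. Then $B^{-1}=\sum_{t\ge0}\sigma^t(B+\sigma I)^{-t-1}$ has ratio at most $1/2$ in the maximum norm, and $B$ is prepared.

*Case III. $A$ is an H₊-matrix as in the theorem.*

We use Gremban's doubling [18]:

$$B=\frac12\begin{pmatrix}\langle A\rangle+A&\langle A\rangle-A\\ \langle A\rangle-A&\langle A\rangle+A\end{pmatrix}.$$

This is a Z-matrix with $\|B\|_\infty\le1$. It maps $(d,d)$ to $(e,e)$ for $d=\langle A\rangle^{-1}e>0$, so it is an M-matrix with $\|B^{-1}\|_\infty\le\kappa$. It also maps $(y,-y)$ to $(Ay,-Ay)$. Applying Case II to $B$ therefore solves $Ay=b$. ∎

### D. Convergence of Method 3.1

We follow the smoothed solutions in the maximum norm, as is done for a different path in [13].

**Proof of Theorem 3.1.** In this proof $\|\cdot\|$ is the maximum norm. Step 1 is fast by Theorem 3.2 applied to $\langle A\rangle$, and it gives $\frac12e\le d\le\frac32\kappa e$. Put $B=I-\hat A$. Then $|B|=I-\langle\hat A\rangle$ and $\|B\|\le1-\delta$.

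For each $\mu\ge0$, the map $x\mapsto x-\frac12\Psi_\mu(x)$ is a contraction with factor $1-\delta$. Let $x_\mu$ be its fixed point. The equation $\Psi_0(x)=0$ is equivalent to (2) with both parameter matrices equal to $D$. Hence $z^*=D(|x_0|+x_0)$. Since $g_\mu\to g_0$ uniformly, $x_\mu\to x_0$ as $\mu\to0$.

For $\mu>0$, write $s=\theta/(\theta+e^{2t/\mu})$, and let $h(s)$ be the binary entropy. Differentiation gives

$$g_\mu'=2(1-s),\qquad0\le g_\mu''\le\frac{4s}\mu,\qquad|\partial_t\ln s|\le\frac2\mu,\qquad\partial_\mu g_\mu=h(s)-\Lambda s.$$

We have $0\le h(s)\le s(1+\ln(1/s))\le\Lambda\max(s,\delta)$, so $|\partial_\mu g_\mu|\le\Lambda\max(s,\delta)$.

The Jacobian of $\Psi_\mu$ at $x$ is $J=2I-B\Omega_1=\Omega_2+\hat A\Omega_1$, and $J^{-1}B=B(2I-\Omega_1B)^{-1}$. Let $s_i$ be the value of $s$ at $x_i$. Row $i$ of $2I-\Omega_1B$ is diagonally dominant with margin at least

$$2-2(1-s_i)(1-\delta)\ge2\max(s_i,\delta).$$

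By Lemma 2.1,

$$\|J^{-1}Bw\|\le\max_i\frac{|w_i|}{2\max(s_i,\delta)}. \tag{12}$$

Since $dx_\mu/d\mu=J^{-1}B\,\partial_\mu g_\mu$, it follows that

$$\|x_\mu-x_{\mu'}\|\le\tfrac12\Lambda|\mu-\mu'|. \tag{13}$$

We claim that $\|x-x_\mu\|\le\mu/4$ at the start and after every Step 3. At the start,

$$\|\Psi_\mu(0)\|\le2\|q\|+\mu\theta=\mu\delta/2,$$

so the contraction property gives $\|x_\mu\|\le\mu/4$.

Suppose that the claim holds before Step 2. The exact Newton iterate differs from $x_\mu$ by $J^{-1}Bw$, where

$$w=g_\mu(x)-g_\mu(x_\mu)-\Omega_1(x-x_\mu),\qquad|w_i|\le\frac12\cdot\frac{4s_i\exp(1/2)}\mu\cdot\frac{\mu^2}{16}.$$

By (12), this difference is at most $\exp(1/2)\mu/16$. After adding the error $\mu/50$, it is still below $\mu/8$. With $\mu'$ the updated parameter, (13) gives

$$\|x-y-x_{\mu'}\|\le\frac\mu8+\frac{\Lambda\mu}{2(4\Lambda+2)}=\frac{\mu'}4,$$

which proves the claim.

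At termination $\|x-x_0\|\le\Lambda\mu$, and so $\|z-z^*\|\le3\kappa\Lambda\mu\le\varepsilon\|q\|$. The number of iterations is $O(\log\kappa\,\log(\kappa/\varepsilon))$.

It remains to bound the cost of Step 2. The matrix $J$ has positive diagonal, $\|J\|\le4$, and

$$\langle J\rangle=\Omega_2+\langle\hat A\rangle\Omega_1,\qquad\langle J\rangle e\ge2\delta e.$$

So $J/4$ satisfies the assumptions of Theorem 3.2 with $6\kappa$ in place of $\kappa$. Each product that this requires costs one of the given products. Since $\|\Psi_\mu(x)\|\le4\|x-x_\mu\|\le\mu$, constant relative accuracy suffices. Using Theorem 3.2 with $\Xi^{-C}$ in place of $\varepsilon$ makes all the solves succeed with probability at least $1-\varepsilon$. ∎

**Remark:** 1. If $A$ is an M-matrix, then $\langle A\rangle=A$, so only products with $A$ and $A^T$ are used. Neither the diagonal of $A$ nor a scaling that makes it diagonally dominant has to be known.

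2. Theorem 3.1 is a complexity result. The constants and exponents have not been optimized, and no claim is made about practical speed or floating-point stability.

3. The convergence theorem of [5] is not used. It needs a further hypothesis, such as one diagonal scaling common to all the H-splittings. In the notation of [5], take

$$A=\Omega_1=\Omega_2=I,\quad q=0,\quad N_1=N_2^T=\begin{pmatrix}0&4\\0&0\end{pmatrix},\quad M_k=I+N_k,$$

with $E_1=\mathrm{diag}(1,0)$ and $E_2=\mathrm{diag}(0,1)$. The hypotheses of [5, Theorem 3.1] hold, but $x^{(0)}=e$ gives $x^{(m)}=2^me$.

Theorem 3.1 turns fast multiplication routines into a fast solver. The following is one instance.

**Corollary 3.7** Let $A=D_0+D_1\mathcal TD_2$ be an H₊-matrix with $\|A\|_\infty\le1$ and a known bound $\|\langle A\rangle^{-1}\|_\infty\le\kappa$. Here the $D_i$ are given diagonal matrices, and $\mathcal T$ is a given Toeplitz matrix, or a multilevel Toeplitz matrix with a fixed number of levels. Then, with probability at least $1-\varepsilon$, LCP$(q,A)$ can be solved to accuracy $\varepsilon\|q\|_\infty$ in $n\,\mathrm{polylog}(n\kappa/\varepsilon)$ operations in total, and in $\mathrm{polylog}(n\kappa/\varepsilon)$ parallel steps.

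**Proof.** The matrices $A^T$, $\langle A\rangle$ and $\langle A\rangle^T$ have the same form as $A$. The fast Fourier transform multiplies by each of them in $O(n\log n)$ operations and $O(\log n)$ parallel steps. Now apply Theorem 3.1. ∎

## IV. CONCLUSION

Given a bound on the condition number and products with $A$, $\langle A\rangle$ and their transposes, a linear complementarity problem with an H₊-matrix can be solved with high probability in polylogarithmically many synchronous steps. The work outside the products is nearly linear in $n$, however dense $A$ is. It remains open whether the transposes, the comparison matrix or the randomization can be dispensed with, and how small the exponents can be made.
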